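# Spectral learning with one basis function per eigenvalue: a semiclassical 4/5 law for the training loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning computes molecular spectra in a basis of Hermite functions composed with a normalizing flow, and trains the flow on the sum of all Ritz values. I study how small this loss can be made when the flow is unrestricted. The operator is $-\hbar^2\Delta+V$ in dimension $d\ge2$, where $V$ is smooth and confining and has a bounded Hessian. The polyad basis has, asymptotically, one function for each eigenvalue below a fixed non-critical energy.

As $\hbar\to0$, a suitable flow reduces the mean eigenvalue error to $O(\hbar^{4/5})$. Suppose further that the Jacobi metrics of $V$ and of the oscillator generating the basis have different distributions of Ricci curvature, which an arbitrarily small $C^2$ perturbation of $V$ ensures. Then no $C^2$ diffeomorphism achieves a smaller order. Under the same condition, flows whose Jacobian determinant is bounded below independently of $\hbar$ leave a mean error bounded away from zero. The proofs treat the loss as the energy of a brittle elastic body.

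## 1 Introduction

Vibrational spectroscopy requires many eigenvalues of a Schrödinger operator at once, and the cost of a variational calculation is set by the number of basis functions spent on them. Saleh's thesis [1], developing a proposal of Cranmer, Golkar and Pappadopulo [2], lowers this cost by replacing Hermite functions $\gamma_n$ with

$$\gamma_n^h=(\gamma_n\circ h)\,|\det Dh|^{1/2},\tag{1.1}$$

where the diffeomorphism $h$ is a normalizing flow. The basis is truncated by a polyad rule, and $h$ is trained on the sum of all Ritz values [1, Section 4.3]. This trace loss is attractive because it can be evaluated without diagonalization [3].

The available error estimates concern a fixed target and a growing basis. They cover Schwartz functions and compact Hamiltonians [1], and single functions on the line [4]. In the trace loss, however, every new basis function brings a new eigenvalue to approximate. I study this situation for $d\ge2$ in the semiclassical limit, under Assumption 2.1, through three questions.

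First, *can a flow make the mean error of all Ritz values tend to zero?* It can. Theorem 4.1 constructs a smooth flow with mean error $O(\hbar^{4/5})$, that is, $O(P^{-4/5})$ in the polyad number $P$. The potential may have several wells.

Second, *can a more expressive flow do better?* The order cannot be improved if the potential and the reference oscillator have different curvature laws (Definition 2.1). Theorem 5.1 proves this for all $C^2$ diffeomorphisms, however they depend on $\hbar$.

Third, *do flows with a controlled Jacobian suffice?* The analysis in [1] uses fixed bounds on $|\det Dh|$. Under the same curvature condition, Theorem 5.2 shows that any fixed positive lower bound keeps the mean error away from zero.

Several ingredients have precedents. The splitting of the kinetic energy in Section 3, and its comparison with the Thomas–Fermi energy, are known for deformed plane waves [5, 6]. The resulting functional resembles the phase-field energy of Ambrosio and Tortorelli [7]. Cracks appear as zones of vanishing Jacobian in the inverse-deformation model of brittle rods [8]. Maor and Shachar [9] and Krömer and Müller [10] proved that a curvature mismatch costs elastic energy $\ell^4$ per volume in an unbroken ball of radius $\ell$. The competition of such a cost with edge energy is familiar from crystals on curved surfaces [11]. What is needed here, beyond these works, is a global construction with almost no waste and a lower bound that allows arbitrary cracks.

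## 2 Formal setting and notation

**Assumption 2.1.** The dimension is $d\ge2$. The potential $V\in C^\infty(\mathbb R^d)$ has bounded second derivatives and tends to $+\infty$ at infinity. The energy $E>\min V$ is a regular value of $V$.

Let $E_1\le E_2\le\dots$ be the eigenvalues of $H=-\hbar^2\Delta+V$. Fix positive integer polyad weights $w_1,\dots,w_d$, and set

$$a(x)=E-V(x),\qquad b(y)=\lambda-\sum_iw_i^2y_i^2,\qquad \Omega_a=\{a>0\},\qquad\Omega_b=\{b>0\}.$$

The number $\lambda>0$ is determined by $\int_{\Omega_b}b^{d/2}=\int_{\Omega_a}a^{d/2}=:m$. With $\psi_k$ the normalized Hermite functions on $\mathbb R$, the primitive basis is

$$\gamma_n(y)=\prod_i(w_i/\hbar)^{1/4}\psi_{n_i}\big(\sqrt{w_i/\hbar}\,y_i\big),\qquad n\in\mathbb N_{\ge0}^d,\quad w\cdot n\le P:=\lfloor\lambda/(2\hbar)\rfloor.$$

Let $\kappa$ be the volume of the unit ball divided by $(2\pi)^d$. Counting lattice points gives the basis size $N=\kappa\hbar^{-d}(m+O(\hbar))$. By Weyl's law, $N$ is asymptotic to the number of eigenvalues below $E$.

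A *flow* is any $C^2$ diffeomorphism of $\mathbb R^d$. Let $\tilde E_k(h)\ge E_k$ be the Ritz values of $H$ in the orthonormal system (1.1). The *mean error* is

$$\operatorname{Err}(h)=\frac1N\sum_{k\le N}\big(\tilde E_k(h)-E_k\big),$$

with value $+\infty$ if some $\gamma_n^h$ is outside the form domain. Minimizing it is equivalent to minimizing the trace loss. The scaling of the $\gamma_n$ is itself a linear flow, so it does not affect the infimum.

**Definition 2.1 (Curvature law).** The *Jacobi metric* on $\Omega_a$ is $a|dx|^2$. It has distance $d_a$ and volume $d\mu_a=a^{d/2}dx$. Let $\mathcal R_a(x)\in\mathbb R^d$ list its Ricci eigenvalues in increasing order. The *curvature law* is the push-forward $\nu_a=(\mathcal R_a)_\#\mu_a$. Define $d_b,\mu_b,\mathcal R_b,\nu_b$ in the same way on $\Omega_b$.

**Proposition 2.1.** *One has $\nu_a\ne\nu_b$ in each of the following cases.*

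(i) *$d\ge3$, the weights are equal, and $V$ has a critical point in $\Omega_a$ at which the two smallest Hessian eigenvalues differ.*

(ii) *$d=2$, and $a\Delta V+|\nabla V|^2\le0$ at some point of $\Omega_a$.*

*For all $d\ge2$ and all weights, $\nu_a\ne\nu_b$ can be arranged by a smooth perturbation of $V$ that is compactly supported in $\Omega_a$ and arbitrarily small in $C^2$.*

This proposition and the next two lemmas are proved in the supplementary material.

Throughout, $\hbar$ is small and $\epsilon=\hbar\log(1/\hbar)$. Constants $c,C>0$ may depend on $d,V,E,w$, but not on $\hbar$ or $h$. The notation $A\asymp B$ means $cB\le A\le CB$.

## 3 From the training loss to a fracture energy

Define, with sums over the truncated basis,

$$\rho=\frac{\hbar^d}\kappa\sum_n\gamma_n^2,\qquad \tau=\frac{\hbar^{d+2}}\kappa\sum_n\nabla\gamma_n\otimes\nabla\gamma_n,\qquad T=\tau-\hbar^2\nabla\sqrt\rho\otimes\nabla\sqrt\rho.$$

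Here $\rho>0$, and $T\ge0$ by the Cauchy–Schwarz inequality.

**Lemma 3.1 (Polyad sums).** *Uniformly on $\mathbb R^d$,*

$$|\rho-b_+^{d/2}|\le C\min(1,\epsilon/|b|),\qquad \tau=\frac{b_+^{1+d/2}}{d+2}I+O(\epsilon),\qquad\hbar^2|\nabla\sqrt\rho|^2\le C\epsilon.$$

*Outside a fixed cube $Q_0$, the integral of $(1+|y|^2)\rho+\operatorname{tr}\tau$ is $O(\hbar)$.*

**Lemma 3.2 (Exact eigenvalue sum).** *With $\mathcal L_0=-\frac2{d+2}\int_{\Omega_a}a\,d\mu_a$, one has $\kappa^{-1}\hbar^d\sum_{k\le N}(E_k-E)=\mathcal L_0+O(\hbar)$.*

Normalize the loss as $\mathcal L(h)=\kappa^{-1}\hbar^d\sum_{k\le N}(\tilde E_k(h)-E)$. By Lemma 3.2,

$$(m+O(\hbar))\operatorname{Err}(h)=\mathcal L(h)-\mathcal L_0+O(\hbar).\tag{3.1}$$

Put $J=|\det Dh|$ and $\rho_h=(\rho\circ h)J$. Write the vector $(\gamma_n^h)_n$ as its length times a unit vector. A unit vector is orthogonal to its derivatives, so

$$\mathcal L(h)=\int\Big(\hbar^2|\nabla\sqrt{\rho_h}|^2+J\operatorname{tr}\big(Dh^T\,T(h)\,Dh\big)-a\rho_h\Big)dx.\tag{3.2}$$

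The identity holds pointwise for the energy densities.

For a matrix $F$ with singular values $s_i$ and Frobenius norm $|F|$, define

$$W(F)=|\det F|\,(|F|^2-d-2)+2.$$

With $j=|\det F|$, the arithmetic–geometric mean inequality gives

$$W(F)\ge dj^{1+2/d}-(d+2)j+2\ge c\min(|j-1|,|j-1|^2),\tag{3.3}$$

and $W$ vanishes only when all $s_i=1$. Near that point,

$$W=2\sum_i(s_i-1)^2+\Big(\sum_i(s_i-1)\Big)^2+O\Big(\sum_i|s_i-1|^3\Big).\tag{3.4}$$

Compactness and the growth of $W$ then imply, for each $j_0>0$,

$$W(F)\ge c(j_0)\sum_i(s_i-1)^2\qquad\text{whenever }|\det F|\ge j_0.\tag{3.5}$$

Set $\beta=(b-C_0\epsilon b^{-d/2})_+$ on $\Omega_b$ and $\beta=0$ elsewhere, where $C_0$ is a large constant. On $\Omega_a$ define $F_h=\sqrt{\beta(h)/a}\,Dh$.

**Proposition 3.1.** *Uniformly over all flows,*

$$\hbar^2\int|\nabla\sqrt{\rho_h}|^2dx+\frac1{d+2}\int_{\Omega_a}a\,W(F_h)\,d\mu_a\le C\operatorname{Err}(h)+o(\hbar^{4/5}).$$

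*Proof.* On $\Omega_b$ one has $\beta^{1+d/2}\le(b^{1+d/2}-C_0\epsilon)_+$ and $\beta^{d/2}\le(b^{d/2}-C_0\epsilon/b)_+$. Also $b^{d/2}-\beta^{d/2}\le C\min(1,\epsilon/b)$. Lemma 3.1 therefore gives

$$T\ge\frac{\beta^{1+d/2}}{d+2}I,\qquad\rho\ge\beta^{d/2},\qquad\int(\rho-\beta^{d/2})\le C\epsilon\log(1/\epsilon)=o(\hbar^{4/5}).$$

Insert these lower bounds for $T$ and $\rho$ in the last two terms of (3.2). Since $a$ is bounded above, this raises the integral by at most $o(\hbar^{4/5})$. The sum of the two terms becomes nonnegative outside $\Omega_a$, and equals $a^{1+d/2}(W(F_h)-2)/(d+2)$ inside. Now use (3.1). ∎

**Remark 3.1. [On the exponent]** The following heuristic guides the proofs. The term $W$ penalizes the failure of $h$ to be an isometry between the Jacobi metrics. But $W=2$ whenever $\det F=0$, however large $F$ is. A flow can therefore tear along a layer where its Jacobian nearly vanishes. The gradient term gives this layer a width, and a cost per area, of order $\hbar$. Fragments of size $\ell$ cost $\ell^4$ in strain and $\hbar/\ell$ in cracks, and the two balance at $\ell=\hbar^{1/5}$.

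## 4 An upper bound *via* cutting and pasting

The plan is to cut both Jacobi manifolds into the same collection of almost flat boxes. Let $\ell\in[\hbar^{1/5},2\hbar^{1/5})$ be a power of two. Boxes are axis-parallel, and null sets are ignored.

**Definition 4.1.** A *rearrangement* is an injective map on a countable disjoint union of open boxes that is a translation on each box. Its *cost* is the total surface area of the boxes. A *rod of width $\sigma$* is a translate of $(0,\sigma)^{d-1}\times(0,L)$.

The inverse of a rearrangement has the same cost. Costs are subadditive under composition, since every face of an intersection of two boxes is part of a face of one of them.

**Lemma 4.1.** (i) *A box with all sides at most $\sigma$ can be rearranged into a rod of width $\sigma$ at cost $C\sigma^{d-1}$.*

(ii) *Let $D=\{z:f_i^-<z_i<f_i^+\text{ for all }i\}$ have diameter at most $C\sigma$, where $f_i^\pm$ are $C\ell$-Lipschitz functions of the coordinates other than $z_i$. Apart from a set of volume $C\ell^4\sigma^d$, it can be rearranged at cost $C\sigma^{d-1}$ into four rods of widths $\sigma_k=\ell^k\sigma$, $0\le k\le3$.*

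*Proof.* (i) Consider rectangles $p\times q$ and $p'\times q'$ of equal area, with sides at most $\sigma$. If they differ, say $p>p'$, match a rectangle $p'\times q$ in both. The rectangles $(p-p')\times q$ and $p'\times(q'-q)$ remain. The sum of the two perimeters has dropped by exactly the perimeter of the matched piece.

Iterating gives pieces of total perimeter at most $8\sigma$. The sides of each piece are at least the current remaining area divided by $\sigma$, so that area tends to zero. Apply this procedure in the coordinate planes $(i,d)$ for $i<d$, each time making side $i$ equal to $\sigma$.

(ii) Use nested grids of mesh $\sigma_k$. In each cube $R$ of grid $k$, take the box

$$R\cap\{\sup\nolimits_Rf_i^-<z_i<\inf\nolimits_Rf_i^+\text{ for all }i\},$$

and let $D_k$ be the union of these boxes. Then $D_0\subset\dots\subset D_3\subset D$. The set $D\setminus D_k$ lies within $C\ell\sigma_k$ of the bounding graphs, so $|D\setminus D_3|\le C\ell^4\sigma^d$.

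With $D_{-1}=\emptyset$, the set $D_k\setminus D_{k-1}$ meets $O(\ell^{-k(d-1)})$ cubes of grid $k$. In each it is a box minus a box, hence a union of at most $2d$ boxes. Apply (i) to these with width $\sigma_k$, and join the rods end to end. Each $k$ costs $O(\sigma^{d-1})$. ∎

**Proposition 4.1 (Common dissection).** *There are finitely many disjoint smoothly embedded closed boxes $K_i\subset\Omega_b$, and orientation-preserving smooth embeddings $f_i:K_i\to\Omega_a$ with disjoint images, with the following properties.*

(i) *On $K_i$ one has $a\circ f_i\asymp b\ge c\hbar$ and $|D^2f_i|\le C/b$. The singular values of $\sqrt{a(f_i)/b}\,Df_i$ are $1+O(\ell^2)$.*

(ii) *For fixed $M$, the sets $K_i^M=\{y\in K_i:\operatorname{dist}(y,\partial K_i)\ge M\hbar\}$ satisfy*

$$\mu_b\Big(\Omega_b\setminus\bigcup K_i^M\Big)+\mu_a\Big(\Omega_a\setminus\bigcup f_i(K_i^M)\Big)\le C_M\ell^4.$$

*Proof. Step 1: flattening.* Take a Whitney decomposition of $\Omega_a$ into dyadic cubes. Since $E$ is a regular value, a cube of side $t$ has $a\asymp t$. There are $O(t^{1-d})$ such cubes, and those of side at most $t$ have total $\mu_a$-volume $\asymp t^{1+d/2}$. Divide each cube of side $t$ into cells of side $\ell t$, called cells of *generation $t$*.

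On a cell with center $x_0$, put $z=x-x_0$ and $p=\nabla a(x_0)/(2a(x_0))$. Use the chart

$$\Phi(x)=\sqrt{a(x_0)}\,\big(z+(p\cdot z)z-\tfrac12|z|^2p\big).$$

Its derivative is $\sqrt{a(x_0)}\,\big((1+p\cdot z)I+z\otimes p-p\otimes z\big)$. Hence

$$D\Phi=\sqrt{a(x_0)}\,(I+O(\ell)),\qquad D\Phi^TD\Phi=a(x)(I+O(\ell^2)),\qquad|D^2\Phi|\le Ct^{-1/2}.\tag{4.1}$$

The image of the cell satisfies the hypothesis of Lemma 4.1(ii), with a power of two $\sigma(t)\asymp\ell t^{3/2}$.

Do the same in $\Omega_b$. On either side the images have total volume $m(1+O(\ell^2))$. Multiply all charts of $\Omega_b$ by one factor $1+O(\ell^2)$ so that the totals agree.

*Step 2: matching.* Apply Lemma 4.1(ii) to every cell, and join the rods of equal generation and width. Each side now has at most four rods per generation. The discarded volume is $O(\ell^4)$. The cost in generation $t$, which also bounds the surface area of its rods, is at most

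$$Ct^{1-d}\ell^{-d}\sigma(t)^{d-1}\le C\ell^{-1}t^{(d-1)/2}.\tag{4.2}$$

On each side, assign to the rods consecutive intervals of $(0,\infty)$, with lengths equal to their volumes, in order of increasing $t$. Points $v$ in an interval of generation $t$ satisfy $v\asymp t^{1+d/2}$. So overlapping intervals from the two sides have comparable generations, and each interval overlaps boundedly many others. Cut the rods according to the common refinement, and discard the unmatched end, whose volume is $O(\ell^4)$.

It remains to match pairs of rods of equal volume and widths $\sigma'\le\sigma$, both powers of two. Split the wider rod lengthwise into rods of width $\sigma'$, and join these end to end. This costs at most the surface area of the narrow rod plus $2\sigma^{d-1}$.

Composing all the steps gives a rearrangement from the flattened cells of $\Omega_b$ to those of $\Omega_a$. Its cost in generation $t$ still obeys (4.2).

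*Step 3: margins.* Shrink each box of generation $t$ in this rearrangement by $\hbar\sqrt t$, and keep those with nonempty interior. This forces $t\ge c\hbar$, and finitely many boxes remain. Let $K_i$ be their closed preimages in $\Omega_b$. Let $f_i$ be the corresponding translation, read in the two charts. Then (i) follows from (4.1).

A margin of width $CM\hbar\sqrt t$ in a box has volume at most that width times the surface area. By (4.2), all these margins together have volume at most

$$CM\hbar\ell^{-1}\sum_{t\text{ dyadic}}t^{d/2}\le C_M\ell^4.$$

This proves (ii). ∎

To join the pieces I use the disc theorem [12]. Let $O\subset\mathbb R^d$ be open and connected, with $d\ge2$. Take two finite families of orientation-preserving smooth embeddings of the same closed boxes into $O$, each family having disjoint images. Then a diffeomorphism compactly supported in $O$ carries the first family to the second.

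**Theorem 4.1 (Upper bound).** *Under Assumption 2.1, for every sufficiently small $\hbar$ there is a $C^\infty$ flow $h$, linear outside a compact set, with $\operatorname{Err}(h)\le C\hbar^{4/5}$.*

*Proof. Step 1: gluing.* Tile $\mathbb R^d$ by closed lattice cubes of side $\hbar$. Let $A_i$ be the union of those contained in $K_i$. A bounded component of $\mathbb R^d\setminus A_i$ would lie in $K_i$, because $\mathbb R^d\setminus K_i$ is connected. It would also contain the interior of a lattice cube, contradicting the definition of $A_i$. So each $A_i$ has connected complement. By the Mayer–Vietoris sequence, so does their disjoint union.

Let $Q$ be a centered cube of bounded size, made of lattice cubes, whose interior contains $Q_0$ and $\overline{\Omega_b}$. Fix a vector $p$ and $\Lambda>1$ such that $\Omega_a$ and $Q+p$ are disjoint subsets of the interior of $\Lambda Q$. Call a lattice cube $S\subset Q$ *spare* if it lies in no $A_i$. Let $S^-$ be $S$ shrunk by $\hbar/10$.

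There is a smooth diffeomorphism $G$ with

$$G=f_i\text{ on }A_i,\qquad G(y)=y+p\text{ on every }S^-,\qquad G(y)=\Lambda y\text{ outside }Q.$$

To obtain it, start from $y\mapsto\Lambda y$ and apply the disc theorem to the $K_i$ in $\operatorname{int}\Lambda Q$. Then apply it to the $S^-$ in the connected set $\operatorname{int}\Lambda Q\setminus\bigcup f_i(A_i)$. Nothing quantitative is known about $G$ on the *seams* $\operatorname{int}S\setminus S^-$.

*Step 2: emptying the seams.* Choose $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta'\le1$ and $\zeta(s)=s$ for $|s|\le\frac15$. On each hyperplane $y_k=n\hbar$, $n\in\mathbb Z$, choose a cutoff $0\le\chi_{k,n}\le1$. It should equal one on the faces of spare cubes in that hyperplane, vanish at distance greater than $\hbar$ from them, and have derivatives of order $q$ bounded by $C_q\hbar^{-q}$. For $0<\eta<1$ set

$$\phi_k(y)=y-(1-\eta)\hbar\sum_n\chi_{k,n}(\hat y_k)\,\zeta(y_k/\hbar-n)\,e_k,$$

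where $\hat y_k$ omits the $k$th coordinate. Define

$$\phi=\phi_d\circ\dots\circ\phi_1,\qquad h=\phi\circ G^{-1}.$$

Each $\phi_k$ is a diffeomorphism that preserves every lattice cube. Its Jacobian is $1-(1-\eta)\chi_{k,n}\zeta'\ge\eta$.

Every nonnegative $C^2$ function on $\mathbb R^d$ satisfies

$$|\nabla f|^2\le2\|D^2f\|_\infty f.\tag{4.3}$$

Applying this to each Jacobian gives $|\nabla\sqrt{\det D\phi}|\le C/\hbar$, and also $|D\phi|\le C$, uniformly in $\eta$.

Near each point of a seam, one factor of $\det D\phi$ is identically $\eta$. Thus the functions $\gamma_n^\phi$ and their gradients tend to zero uniformly on the seams as $\eta\to0$. Since $G$ does not depend on $\eta$, I can fix $\eta$ so that the images of the seams contribute at most $\hbar$ to $\mathcal L(h)$.

*Step 3: the remaining loss.* Use the variable $z=G^{-1}(x)$. Let $Z$ be the union of the lattice cubes within distance $\hbar$ of a spare cube. Then $\phi$ is the identity off $Z$, and $Z$ misses every $K_i^M$ for some $M=M(d)$.

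On $Z$ minus the seams, $G$ and $DG^{\pm1}$ are bounded and $|D^2G|\le C/\hbar$. The energy density there is at most $C(\rho+\operatorname{tr}\tau)\circ\phi$. The map $\phi$ moves points by $O(\hbar)$. By Lemma 3.1 and Proposition 4.1(ii), the contribution is at most

$$C\int_Z\big(b_+^{d/2}+\min(1,\epsilon/|b|)\big)\le C\ell^4.$$

Outside $Q\cup Z$ the contribution is $O(\hbar)$, by Lemma 3.1 and the at most quadratic growth of $V$.

Finally, on $U=\bigcup f_i(A_i\setminus Z)$ one has $h=f_i^{-1}$. The first term of (3.2) has density at most

$$C(\epsilon+\hbar^2\rho/b^2)\le C(\epsilon+\epsilon/b),$$

since $b\ge c\hbar$ there. Its integral is $O(\epsilon\log(1/\hbar))$. Replacing $T$ and $\rho$ by their leading terms causes an error of the same order. What remains is

$$\frac1{d+2}\int_Ua\,\Big(W\big(\sqrt{b(h)/a}\,Dh\big)-2\Big)d\mu_a\le\mathcal L_0+C\ell^4,$$

by (3.4) and Proposition 4.1. Now (3.1) completes the proof. ∎

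## 5 Lower bounds *via* curvature

The next result says that a flow with too little energy preserves most distances of order $\ell$ accurately enough to detect curvature. The main difficulty is that the loss gives no useful control of the derivative of $h^{-1}$. I replace that control by a volume comparison at the scale $\ell^5$.

**Proposition 5.1 (Rigidity).** *Consider a sequence $\hbar\to0$, with flows $h$ and numbers $\ell\to0$. Put $r=\ell^5$, and let $e\ge W(F_h)+\epsilon+r$ be continuous functions on $\Omega_a$. Suppose that for all compact $X\subset\Omega_a$ and $Y\subset\Omega_b$:*

(a) *$\int_Xe\,d\mu_a=o(\ell^4)$;*

(b) *there is $c_0>0$ such that, eventually, $|\det F_h|\ge c_0$ on $\gamma\cap h^{-1}(Y)$ for every geodesic segment $\gamma\subset X$ of length at least $r$ with $\int_\gamma e\le c_0r$.*

*Then $\nu_a=\nu_b$.*

*Proof.* Fix $L>0$ and open sets $X_0\Subset X_1\Subset X_2\Subset\Omega_a$ and $Y_0\Subset Y_1\Subset Y_2\Subset\Omega_b$. Constants may depend on these choices. Write $g=h^{-1}$ and $\delta=\int_{X_2}e\,d\mu_a=o(\ell^4)$. Distances to points outside $\Omega_a$ or $\Omega_b$ are infinite, and $B(y,s)$ denotes a $d_b$-ball.

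Let $j$ be the Jacobian of $h$ with respect to $\mu_a$ and $\mu_b$. Since $\beta=b+O(\epsilon)$ on $Y_2$, (3.3) gives

$$|j-1|\le C(\sqrt e+e)\qquad\text{on }X_2\cap h^{-1}(Y_2).\tag{5.1}$$

Let $\mathcal P$ be the set of pairs $(x,x')$ with $x\in X_0$, $hx\in Y_0$ and $d_a(x,x')\le L\ell$. Give it the measure $\ell^{-d}\mu_a\otimes\mu_a$, which has bounded mass. Steps 1–3 show that

$$\ell^{-3}\,|d_b(hx,hx')-d_a(x,x')|\longrightarrow0\qquad\text{in measure on }\mathcal P.\tag{5.2}$$

*Step 1: distances do not grow.* Let $\gamma$ be a unit-speed geodesic starting in $X_1\cap h^{-1}(Y_1)$, of length $|\gamma|\in[r,L\ell]$, with $\int_\gamma e\le c_0r$. While $h\circ\gamma$ stays in $Y_2$, its speed is at most $1+C\sqrt e$, by (b) and (3.5). Hence

$$d_b(h\gamma(0),h\gamma(s))\le s+C\Big(|\gamma|\int_\gamma e\Big)^{1/2}.\tag{5.3}$$

The right side tends to zero, so the curve never leaves $Y_2$.

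The geodesic flow preserves Liouville measure. Therefore the integral of $\int_{[x,x']}e$ over $\mathcal P$ is at most $C\ell\delta=o(r)$. Outside a set of pairs of measure $o(1)$, (5.3) applies and gives $d_b(hx,hx')\le d_a(x,x')+o(\ell^3)$.

*Step 2: volume comparison at scale $r$.* For $x\in X_1$, let $\bar e(x,\xi)$ be the mean of $e$ on the geodesic of length $r$ in direction $\xi$. Let $\bar e(x)$ be its mean over $\xi$. Liouville invariance gives $\int_{X_1}\bar e\,d\mu_a\le\delta$.

Suppose $y=hx\in Y_1$. As functions of $y'$, set

$$u=d_a(x,gy'),\qquad v=d_b(y,y'),\qquad\Xi(y,y')=\min\{\tfrac12,(u-v)_+/r\}.$$

I claim that

$$\int_{B(y,r/2)}\Xi(y,y')\,d\mu_b(y')\le Cr^d\sqrt{\bar e(x)}.\tag{5.4}$$

One may assume $\bar e(x)\le1$. Let $S$ be the union of the geodesics of length $r$ from $x$ with $\bar e(x,\xi)\le c_0$. The omitted directions form a fraction at most $\bar e(x)/c_0$. Put

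$$f_1=(r-u)\mathbf 1_{h(S)},\qquad f_2=(r-v)_+,\qquad I_r=\int_{\mathbb R^d}(r-|z|)_+dz.$$

Geodesic polar coordinates give

$$\int f_2\,d\mu_b\le(1+Cr^2)I_r,\qquad\int f_1\,d\mu_b\ge\big(1-C\sqrt{\bar e(x)}\big)I_r,\qquad\int(f_1-f_2)_+\,d\mu_b\le C\sqrt{\bar e(x)}\,I_r.$$

The second bound uses (5.1) and $\bar e\ge r$. The third uses (5.1), (5.3) and $f_1-f_2\le v-u$ on $h(S)$.

Together they yield $\int(f_2-f_1)_+\,d\mu_b\le C\sqrt{\bar e(x)}\,I_r$. On $B(y,r/2)$, the difference $f_2-f_1$ equals $u-v$ in $h(S)$ and is at least $r/2$ elsewhere. Thus $(f_2-f_1)_+\ge r\Xi$ there, which proves (5.4).

*Step 3: distances do not shrink.* For a small constant $c_1$, split $Y_1\cap h(X_1)$ into the set $\mathcal G$ where $(e+\bar e)\circ g\le c_1$ and its complement $\mathcal D$. By (5.1), $\frac12\le j\le2$ on $g(\mathcal G)$. Redefine $\Xi(y,\cdot)=0$ for $y\notin\mathcal G$. From (5.1) and (5.4),

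$$\mu_b(\mathcal D)\le C\delta,\qquad r^{-d}\iint_{d_b(y,y')<r/2}\Xi\,d\mu_b\,d\mu_b\le C\sqrt\delta.\tag{5.5}$$

For small $c_1$, (5.4) also has the following consequence.

(∗) If $y\in\mathcal G$, then at least three quarters of any ball of radius $r/8$ contained in $B(y,r/2)$ is mapped by $g$ to within distance $r$ of $gy$.

In particular, two points of $\mathcal G$ at distance at most $3r/8$ have $g$-images at distance at most $2r$.

Let $y\in Y_0$ and $d_b(y,y')\le(L+1)\ell$. Divide the geodesic between them at equally spaced points $y=y_0,\dots,y_M=y'$, where $M=\lceil8(L+1)\ell/r\rceil$. Put $B_k=B(y_k,r/8)\subset Y_1$. Assume that $y,y'\in\mathcal G$, that $gy\in X_0$, and that

$$\mu_b(\mathcal D\cap B_k)\le\tfrac12\mu_b(B_k)\qquad\text{for all }k.\tag{5.6}$$

For $k\ge1$, at least a quarter of $B_k$ consists of points $z\in\mathcal G$ with $d_a(gy,gz)\le kr$. This follows by induction. Apply (∗) at one such point of $B_{k-1}$, or at $y$ when $k=1$, and remove $\mathcal D$. The remaining points have $g$-images in $X_1$, because $Mr\to0$, so they belong to $\mathcal G$.

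If $y_k\notin\mathcal G\cup\mathcal D$, then $gy_k\notin X_1$. In that case $\Xi(z,y_k)=\frac12$ for all the points $z$ just found. Therefore

$$\mathbf 1_{y_k\notin\mathcal G}\le\mathbf 1_{\mathcal D}(y_k)+C\,\Xi^*(y_k),\qquad\Xi^*(y):=r^{-d}\int_{B(y,r/8)}\Xi(z,y)\,d\mu_b(z).$$

Choose $z_k=y_k$ when $y_k\in\mathcal G$, and any $z_k\in\mathcal G\cap B_k$ otherwise. Every link satisfies $d_a(gz_k,gz_{k+1})\le2r$. If $y_k$ and $y_{k+1}$ both lie in $\mathcal G$, the link is also at most $d_b(y_k,y_{k+1})+4r\,\Xi(y_k,y_{k+1})$. Summing gives

$$d_a(gy,gy')-d_b(y,y')\le Cr\sum_{k<M}\big(\Xi(y_k,y_{k+1})+\mathbf 1_{\mathcal D}(y_k)+\Xi^*(y_k)\big).\tag{5.7}$$

Give the pairs $(y,y')$ the measure $\ell^{-d}\mu_b\otimes\mu_b$. By Liouville invariance, the distribution of $y_k$ is at most $C\mu_b$, and that of $(y_k,y_{k+1})$ is at most $Cr^{-d}\mu_b\otimes\mu_b$. By (5.5), condition (5.6) fails on a set of measure at most $CM\delta=o(1)$. The right side of (5.7) has integral at most $CrM\sqrt\delta=o(\ell^3)$.

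Outside a subset of $\mathcal P$ of measure $o(1)$, Step 1 and Markov's inequality give $hx,hx'\in\mathcal G$ and $d_b(hx,hx')\le(L+1)\ell$. On such pairs, $h\times h$ changes measure by a factor of at most four. The estimate therefore transfers to $\mathcal P$, and (5.2) follows.

*Step 4: curvature is preserved.* Let $A=X_0\cap h^{-1}(Y_0)$. I claim that $\mathcal R_b\circ h-\mathcal R_a\to0$ in measure on $A$. Otherwise, along a subsequence, its norm exceeds a fixed $\eta>0$ on sets of measure at least $\eta$.

Identify tangent spaces with $\mathbb R^d$ through the normalized coordinate frames. Let $u_1,\dots,u_q$ list all vectors $u$, $v$ and $u+v$ with $u,v\in\{e_i\}\cup\{e_i+e_k\}$. Statement (5.2) holds for all choices of $X_0,Y_0,L$.

By Fubini's theorem, one can choose $x$ in the exceptional set so that (5.2) holds in probability for the pairs formed by $x$ and independent uniform points of a ball of radius $C\ell$ around $x$. Restrict these points to slowly shrinking neighborhoods of the configuration $(u_i)$. This gives $u_i^\hbar\to u_i$ such that $h$ preserves all distances among $x$ and the points $\exp_x(\ell u_i^\hbar)$ up to $o(\ell^3)$.

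Write the images as $\exp_{hx}(\ell v_i^\hbar)$. Along a subsequence, $x\to x_*$, $hx\to y_*$ and $v_i^\hbar\to Ou_i$ for an orthogonal matrix $O$.

Let $\mathcal K(u,v)$ be the sectional curvature times $|u\wedge v|^2$. The standard expansion

$$d(\exp\ell u,\exp\ell v)^2=\ell^2|u-v|^2-\tfrac13\ell^4\mathcal K(u,v)+O(\ell^5)$$

gives

$$u_i^\hbar\cdot u_k^\hbar-v_i^\hbar\cdot v_k^\hbar=\tfrac16\ell^2\,\Theta(u_i,u_k)+o(\ell^2),\qquad\Theta(u,v):=\mathcal K^b_{y_*}(Ou,Ov)-\mathcal K^a_{x_*}(u,v).$$

Suppose $\sum\alpha_iu_i=0$. Since the $u_i$ span $\mathbb R^d$, there are $\alpha^\hbar,\tilde\alpha^\hbar\to\alpha$ with $\sum\alpha_i^\hbar u_i^\hbar=0=\sum\tilde\alpha_i^\hbar v_i^\hbar$. Multiply the last display by $\alpha_i^\hbar\tilde\alpha_k^\hbar$ and sum. The left side vanishes, so $\sum\alpha_i\alpha_k\Theta(u_i,u_k)=0$.

For the relation $u+v-(u+v)=0$, this reads $-2\Theta(u,v)=0$. Since $\Theta$ is quadratic in each argument, it vanishes identically. Hence $\mathcal R_a(x_*)=\mathcal R_b(y_*)$, a contradiction.

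*Step 5: the laws agree.* By (3.3) and (a), $|\det F_h|\to1$ in $L^1(X_0)$. A change of variables gives

$$\int_{X_0\setminus A}|\det F_h|\,d\mu_a\le\mu_b(\Omega_b\setminus Y_0).$$

Also $\int_A|j-1|\,d\mu_a\to0$. So both $\mu_a(A)$ and $\mu_b(hA)$ are at least $\mu_a(X_0)-\mu_b(\Omega_b\setminus Y_0)-o(1)$. For bounded Lipschitz $f$, Step 4 gives

$$\int_Af(\mathcal R_a)\,d\mu_a-\int_{hA}f(\mathcal R_b)\,d\mu_b\to0.$$

Let $X_0$ and $Y_0$ exhaust $\Omega_a$ and $\Omega_b$, both of which have mass $m$. It follows that $\nu_a=\nu_b$. ∎

**Theorem 5.1 (The 4/5 law).** *Under Assumption 2.1, suppose $\nu_a\ne\nu_b$. Then, for all sufficiently small $\hbar$,*

$$c\,\hbar^{4/5}\le\inf_h\operatorname{Err}(h)\le C\,\hbar^{4/5},$$

*where the infimum is over all $C^2$ diffeomorphisms of $\mathbb R^d$.*

*Proof.* The upper bound is Theorem 4.1. Suppose that $\operatorname{Err}(h)=o(\hbar^{4/5})$ along a sequence. Take $\ell=\hbar^{1/5}$, so that $r=\hbar$, and set

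$$v=\sqrt{\rho_h},\qquad e=W(F_h)+\hbar^2|\nabla v|^2+\epsilon+\hbar.$$

Proposition 3.1 gives hypothesis (a).

For (b), note that $|\det F_h|\le v^2a^{-d/2}$. By (3.3), there is $v_0>0$ such that $W(F_h)\ge1$ on $X\cap\{v\le2v_0\}$. Suppose $v\le v_0$ at a point of $\gamma$, and take a subsegment of length $\hbar$ through that point. On it, either $v\le2v_0$ throughout or $v$ varies by at least $v_0$. In both cases $\int_\gamma e\ge c\hbar$.

Thus, for small $c_0$, one has $v>v_0$ on every segment considered in (b). Since $\beta^{d/2}/\rho\to1$ uniformly on $Y$, this bounds $|\det F_h|$ below on $\gamma\cap h^{-1}(Y)$. Proposition 5.1 gives $\nu_a=\nu_b$, a contradiction. ∎

**Theorem 5.2 (Error floor).** *Under Assumption 2.1, suppose $\nu_a\ne\nu_b$. For every $j_0>0$ there is $c(j_0)>0$ such that, for all sufficiently small $\hbar$, every flow with $|\det Dh|\ge j_0$ on $\Omega_a$ satisfies $\operatorname{Err}(h)\ge c(j_0)$.*

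*Proof.* Otherwise $\operatorname{Err}(h)\to0$ along a sequence of such flows. By Proposition 3.1, one can choose $\ell\to0$ so slowly that $\int aW(F_h)\,d\mu_a+\epsilon=o(\ell^4)$. Take $e=W(F_h)+\epsilon+\ell^5$. Then (a) holds, and (b) follows from the Jacobian bound. Proposition 5.1 again gives a contradiction. ∎

**Remark 5.1. [On network architectures]** Theorem 5.2 refers to the scaled Hermite functions of Section 2. It covers every flow that is independent of $\hbar$. It also covers invertible residual networks of fixed depth whose residual blocks have Lipschitz constants at most a fixed number below one, whatever their width.

## 6 Summary and outlook

Under Assumption 2.1, one augmented Hermite function per eigenvalue suffices for a mean error $O(\hbar^{4/5})$. When the curvature laws differ, this order is optimal. In that case any sequence of flows with vanishing mean error must have a Jacobian that degenerates inside the classically allowed region.

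The constants depend on the dimension, and I make no claim that gradient descent finds the flows of Theorem 4.1. The lower bounds concern the mean over all Ritz values, so they are compatible with much faster convergence of the lowest ones. It would be useful to find the corresponding law for a loss that sums only a fixed fraction of the Ritz values, since partial sums are used in the computations of [3].

## Supplementary material

*Proof of Proposition 2.1.* The conformal change formula gives the Ricci endomorphism

$$\frac{(d-2)D^2V+\Delta V\,I}{2a^2}+\frac{3(d-2)\nabla V\otimes\nabla V+(4-d)|\nabla V|^2I}{4a^3}.$$

For the oscillator with equal weights, this is a scalar matrix plus a nonnegative matrix of rank at most one. If $d\ge3$, its two smallest eigenvalues agree everywhere. In case (i) they differ for $V$ on an open set.

For $d=2$, the oscillator has curvature at least $(w_1^2+w_2^2)/\lambda^2$. In case (ii), $V$ has smaller curvature on an open set.

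For the last assertion, suppose $\nu_a=\nu_b$. Take $0\ne\chi\in C_c^\infty(\Omega_a)$ and set $V_k=V+\eta k^{-2}\chi\sin(kx_1)$. Then $\|V_k-V\|_{C^2}\le C\eta$ and $V_k\to V$ in $C^1$. The scalar curvature changes by

$$-\eta(d-1)a^{-2}\chi\sin(kx_1)+o(1).$$

Let $f$ be bounded and continuous, with $f(s)=s^2$ on a sufficiently large interval. As $k\to\infty$, the integral of $f$ of the scalar curvature increases by $\frac12\eta^2(d-1)^2\int\chi^2a^{-4}d\mu_a>0$. For the oscillator the corresponding change tends to zero, because the change in $\lambda$ does. So the laws differ for large $k$. ∎

*Proof of Lemma 3.1.* I use the classical bounds [13]

$$\psi_k(s)^2\le C(1+|2k+1-s^2|)^{-1/2},\qquad|\psi_k(s)|\le Ce^{-cs^2}\quad\text{for }s^2\ge4k+2.$$

The second bound and the ladder relations prove the assertion outside $Q_0$.

For the other assertions, first set $\hbar=1$ and let $P$ vary. Write

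$$\rho_P=\sum\gamma_n^2,\qquad\tau_P=\sum\nabla\gamma_n\otimes\nabla\gamma_n,\qquad\theta_P=\sum(P-w\cdot n)\gamma_n^2,$$

with sums over $w\cdot n\le P$. Put $q=2P-\sum w_i^2y_i^2$ and $L_P=(P+2)^{d/2}\log(P+2)$.

The first classical bound gives $\sum_{k\le P}\psi_k^2\le C\sqrt{P+2}$ and $\sum_{k\le P}\psi_k^4\le C\log(P+2)$. Thus $\rho_P\le C(P+2)^{d/2}$. On a shell $w\cdot n=P$, once $n_3,\dots,n_d$ are fixed, $n_1$ and $n_2$ determine each other. The Cauchy–Schwarz inequality therefore gives

$$\sum_{w\cdot n=P}\gamma_n^2\le CL_P/(P+2).$$

The ladder relations and the Christoffel–Darboux formula give

$$\Big(\sum_{i\le k}\psi_i^2\Big)'=-\sqrt{2(k+1)}\,\psi_k\psi_{k+1},\qquad(\psi_k')^2=\tfrac14(\psi_k^2)''+\tfrac12\psi_k^2+\sum_{i<k}\psi_i^2.$$

By the first identity, each entry of $D^2\rho_P$ is a sum of products $\gamma_n\gamma_{n'}$ with coefficients $O(P+2)$. Here $n-n'$ is bounded and $w\cdot n=P+O(1)$. The shell bound gives $|D^2\rho_P|\le CL_P$.

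The off-diagonal entries of $\tau_P$ equal those of $\frac14D^2\rho_P$. By the second identity, its diagonal entries are

$$\tfrac14\partial_i^2\rho_P+\sum_nw_i\Big(\Big\lfloor\frac{P-w\cdot n}{w_i}\Big\rfloor+\frac12\Big)\gamma_n^2.$$

Hence $\tau_P=\theta_PI+O(L_P)$. The oscillator equation gives $\frac12\Delta\rho_P=\operatorname{tr}\tau_P+2\theta_P-(q+\sum w_i)\rho_P$, so

$$(d+2)\theta_P=q\rho_P+O(L_P).\tag{S.1}$$

For $q\le1$, this implies $\theta_P+|q|\rho_P\le CL_P$.

For $q\ge1$, use $\theta_{P+1}=\theta_P+\rho_P$ and put $F(q)=\Gamma(q/2+d/2+1)/\Gamma(q/2)$. Since $F(q+2)=(1+(d+2)/q)F(q)$, equation (S.1) gives

$$\frac{\theta_{P+1}}{F(q+2)}-\frac{\theta_P}{F(q)}=O(L_Pq^{-2-d/2}).$$

Sum from $P$ to infinity, using $L_{P+k}\le CL_P(1+k/q)^{(d+1)/2}$. The result is $\theta_P=c(y)F(q)+O(L_P)$, where $c(y)=\lim_{P\to\infty}\theta_P/P^{1+d/2}$.

Mehler's formula gives $\sum_Pz^P\theta_P\sim(2\pi)^{-d/2}(1-z)^{-2-d/2}$ as $z\uparrow1$. Therefore $c(y)=(2\pi)^{-d/2}/\Gamma(2+d/2)$. Since $F(q)=(q/2)^{1+d/2}+O(q^{d/2})$, it follows for all $q$ that

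$$\theta_P=\frac\kappa{d+2}q_+^{1+d/2}+O(L_P),\qquad|q|\,|\rho_P-\kappa q_+^{d/2}|\le CL_P.$$

Restore $\hbar$. Then $\hbar q$ becomes $b+O(\hbar)$, and $\hbar^{1+d/2}L_P=O(\epsilon)$. This proves the estimates for $\rho$ and $\tau$, and gives $\hbar^2|D^2\rho|\le C\epsilon$. The gradient estimate follows from (4.3). ∎

*Proof of Lemma 3.2.* This is the standard coherent-state argument [14]. Let $\pi_{x,\xi}$ project onto the Gaussian wave packet of width $\sqrt\hbar$ at $(x,\xi)$. Put $d\omega=(2\pi\hbar)^{-d}dx\,d\xi$ and $p=|\xi|^2-a(x)$. Then $\int\pi\,d\omega=I$. Since $D^2V$ is bounded,

$$\operatorname{tr}\big(\pi(H-E)\big)=p+O(\hbar),\qquad\int p\,\pi\,d\omega=H-E+O(\hbar),$$

with the second error in operator norm.

Test the second identity against the projector onto the first $N$ eigenfunctions. This gives

$$\sum_{k\le N}(E_k-E)\ge\int_{p<0}p\,d\omega-C\hbar N.$$

Conversely, choose $t=O(\hbar)$ with $\omega\{p<t\}=N$. The operator $\int_{p<t}\pi\,d\omega$ lies between $0$ and $I$ and has trace $N$. The variational principle and the first identity give the matching upper bound. Finally, $\int_{p<0}p\,d\omega=\kappa\hbar^{-d}\mathcal L_0$. ∎
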